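\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}_k}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}

\title{MMD-Bayes: A Direct Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MMD-Bayes posterior weights each parameter by the Maximum Mean Discrepancy between its distribution and the data. Ch\'erief-Abdellatif and Alquier proved that, under a prior mass condition, its mean squared error is at most $8$ times the best squared error in the model, plus $16/n$. We prove this bound under the same assumptions, with $6$ in place of $8$. One exponential moment of the posterior is written as a ratio of two integrals, and each integrand is bounded by a constant using the triangle inequality. The argument needs no variational formula, no Kullback--Leibler divergence and no auxiliary distribution. It also gives a sub-Gaussian tail bound for the posterior, valid for every sample. For completeness, we recover the companion results on concentration and on variational approximations.
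\end{abstract}

\section{Introduction}

A Bayesian posterior can be inconsistent when the data do not come from the model \citep{GvO17}. One remedy is to update the prior with a loss function chosen for its robustness \citep{Cat07,BHW16}. \citet{CA20} took for this loss the squared Maximum Mean Discrepancy (MMD) to the empirical measure, and established a generalization bound that holds under arbitrary misspecification. Their proof is PAC-Bayesian. It uses the Donsker--Varadhan formula to view the posterior as the solution of an optimization problem over probability measures, and compares this solution with a restriction of the prior. The same scheme was later applied to other losses by \citet[Lemma 8]{MKBO22} and \citet[Theorem 2]{FAM26}. Among related results, \citet{PD22} bound the excess squared MMD of kernel score posteriors at the order $n^{-1/2}$, under a different prior mass condition, while \citet{Mil26} obtains asymptotic rates for general Gibbs posteriors from sieves and a shell decomposition.

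In this note, we derive the bound of \citet{CA20} directly from the formula that defines the posterior. We consider the exponential moment of the squared error at \emph{half} the temperature parameter. At this value, the triangle inequality shows that the posterior weight compensates the exponential of the error at every point of the parameter space. What remains is the normalizing constant, which the prior mass condition bounds from below. Apart from the variance of an empirical mean, the proof is a single chain of inequalities.

The ingredients have well-known precedents. Treating the numerator and the denominator of a posterior separately goes back to \citet{Sch65}; see also \citet{GGV00}, and \citet{SM23} for Gibbs posteriors. The closest argument we know is that of \citet[Theorem 3.1]{Mau25}. To bound the generalization gap of the Gibbs algorithm, he cancels the Gibbs weight inside an exponential moment, in the manner of \citet{RKSS20}, and restricts the normalizing integral to a set of small loss. Our use of the triangle inequality comes from minimum distance estimation \citep{BBDG19,CA22}. Our contribution is the observation that these devices give the whole MMD-Bayes bound, constants included, from pointwise estimates on a fixed sample. The appendix contains complete proofs, which use none of the results just cited.

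\section{Framework and notation}

Let $X_1,\dots,X_n$ be independent observations with common distribution $P_0$ on a measurable space $\mathbb{X}$, and let $\hat P_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. The model $\{P_\theta:\theta\in\Theta\}$ may or may not contain $P_0$.

Fix a measurable positive definite kernel $k$ with $|k|\le 1$, and let $\mathcal{H}_k$ be its reproducing kernel Hilbert space. The \emph{mean embedding} of a distribution and the \emph{MMD} between two distributions are
\[
\mu_P=\E_{X\sim P}[k(X,\cdot)],\qquad \D(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal{H}_k}.
\]
Thus $\D$ satisfies the triangle inequality and is at most $2$. We do not need it to separate distributions.

Let $\pi$ be a prior probability on $\Theta$. As usual, $\theta\mapsto P_\theta(A)$ is measurable for every measurable set $A$. For a temperature parameter $\beta>0$, the \emph{MMD-Bayes posterior} is
\[
\pi_n^\beta(\dd\theta)=\frac1Z\,e^{-\beta\D^2(P_\theta,\hat P_n)}\,\pi(\dd\theta),
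\qquad
Z=\int e^{-\beta\D^2(P_\theta,\hat P_n)}\,\pi(\dd\theta).
\]
As in \citet{CA20}, $\theta^*$ denotes a minimizer of $\theta\mapsto\D(P_\theta,P_0)$. We write $a$ for the approximation error and $\varepsilon$ for the sampling error, and combine them in a random quantity $R$:
\[
a=\D(P_{\theta^*},P_0),\qquad \varepsilon=\D(\hat P_n,P_0),\qquad R=6a^2+8\varepsilon^2+\frac8n .
\]

\section{Analysis of the MMD-Bayes posterior}

The only assumption is the one made by \citet{CA20}, who adapted it from \citet{GGV00}.

\medskip
\noindent\textbf{\textit{Prior mass condition $C(\pi,\beta)$:}}
\textit{The ball $\mathcal{B}_n=\{\theta\in\Theta:\D(P_\theta,P_{\theta^*})\le n^{-1/2}\}$ has mass $\pi(\mathcal{B}_n)\ge e^{-\beta/n}$.}
\medskip

The following is their main theorem, with the factor $8$ lowered to $6$.

\begin{theorem}\label{thm:main}
If $C(\pi,\beta)$ holds, then $\int\D^2(P_\theta,P_0)\,\pi_n^\beta(\dd\theta)\le R$ for every sample, and
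\begin{equation}\label{eq:main}
\E\left[\int\D^2(P_\theta,P_0)\,\pi_n^\beta(\dd\theta)\right]
\le 6\inf_{\theta\in\Theta}\D^2(P_\theta,P_0)+\frac{16}{n}.
\end{equation}
\end{theorem}

The proof in Appendix~\ref{app:main} shares with the original one the triangle inequality and the bound $\E[\varepsilon^2]\le1/n$. The original proof also adds a Kullback--Leibler penalty, invokes the Donsker--Varadhan formula, exchanges the expectation with an infimum over measures, and evaluates the penalized criterion at the prior conditioned on $\mathcal{B}_n$. These steps can be avoided because the value of the optimization problem is just $-\beta^{-1}\log Z$. We reach $Z$ by one application of Jensen's inequality, and bound it by discarding the integral outside $\mathcal{B}_n$.

Since the proof passes through an exponential moment, it controls the tails of the posterior as well. This gives the first part of the next theorem. The second part is the concentration result of \citet{CA20}.

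\begin{theorem}\label{thm:conc}
If $C(\pi,\beta)$ holds, then for every sample and every $t>0$,
\begin{equation}\label{eq:tail}
\pi_n^\beta\Big(\D^2(P_\theta,P_0)>R+t\Big)\le e^{-\beta t/2}.
\end{equation}
If the condition holds for each $n$ and $P_0$ belongs to the model, then for every sequence $M_n\to+\infty$,
\begin{equation}\label{eq:conc}
\pi_n^\beta\Big(\D(P_\theta,P_0)>M_n\,n^{-1/2}\Big)\longrightarrow0\quad\text{in probability.}
\end{equation}
\end{theorem}

\section{Variational approximations}

When $\pi_n^\beta$ is hard to compute, it is replaced by a minimizer $\tilde\pi_n^\beta$ of the Kullback--Leibler divergence $\rho\mapsto\KL(\rho\|\pi_n^\beta)$ over a family $\mathcal{F}$ of simpler distributions. For this case \citet{CA20} use the following condition.

\medskip
\noindent\textbf{\textit{Extended prior mass condition:}}
\textit{Some $\rho_n\in\mathcal{F}$ satisfies}
\begin{equation}\label{eq:ext}
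\int\D^2(P_\theta,P_{\theta^*})\,\rho_n(\dd\theta)\le\frac1n
\qquad\text{and}\qquad
\KL(\rho_n\|\pi)\le\frac\beta n .
\end{equation}

\begin{theorem}\label{thm:vi}
If \eqref{eq:ext} holds, then both conclusions of Theorem~\ref{thm:main} hold with $\tilde\pi_n^\beta$ in place of $\pi_n^\beta$. If \eqref{eq:ext} holds for each $n$ and $P_0$ belongs to the model, then $\tilde\pi_n^\beta$ also satisfies \eqref{eq:conc}.
\end{theorem}

Here the divergence and the optimization are part of the statement. The proof in Appendix~\ref{app:vi} is the original comparison with $\rho_n$, shortened by working on a fixed sample, and we claim no new idea for it.

\begin{remark}
The concentration statement for $\tilde\pi_n^\beta$ in \citet{CA20} also mentions $C(\pi,\beta)$. That condition is unnecessary once \eqref{eq:ext} holds. It cannot replace \eqref{eq:ext}, since it allows $\mathcal{F}=\{\pi\}$, for which $\tilde\pi_n^\beta$ ignores the data.
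\end{remark}

\section{Conclusion}

The generalization bound for MMD-Bayes follows from the triangle inequality, Jensen's inequality and a variance computation. The kernel and the independence of the observations matter only in the last of these. The bounds in terms of $R$ therefore hold for any bounded pseudometric on distributions, subject to measurability, and for dependent or corrupted samples. In such settings it only remains to control the distance from $\hat P_n$ to $P_0$, as \citet{CA22} do for the MMD.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We start with the standard variance computation, which also appears in \citet{CA20}.

\begin{lemma}\label{lem:var}
$\E[\varepsilon^2]\le1/n$.
\end{lemma}

\begin{proof}
Since $\mu_{\hat P_n}=n^{-1}\sum_i k(X_i,\cdot)$ has mean $\mu_{P_0}$,
\[
\E[\varepsilon^2]
=\E\|\mu_{\hat P_n}\|_{\mathcal{H}_k}^2-\|\mu_{P_0}\|_{\mathcal{H}_k}^2
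=\frac1{n^2}\sum_{i,j=1}^n\Big(\E[k(X_i,X_j)]-\|\mu_{P_0}\|_{\mathcal{H}_k}^2\Big).
\]
The terms with $i\ne j$ vanish by independence, and each of the other $n$ terms is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix the sample, and put $L(\theta)=\D^2(P_\theta,P_0)$ and $\hat L(\theta)=\D^2(P_\theta,\hat P_n)$. Squaring the triangle inequality, with two terms and then with three, gives for every $\theta$
\begin{equation}\label{eq:tri}
L(\theta)\le2\hat L(\theta)+2\varepsilon^2,
\qquad
\hat L(\theta)\le3\Big(\D^2(P_\theta,P_{\theta^*})+a^2+\varepsilon^2\Big).
\end{equation}
Thus $L/2-\hat L\le\varepsilon^2$ on all of $\Theta$, and $\hat L\le3(1/n+a^2+\varepsilon^2)$ on $\mathcal{B}_n$, a set of prior mass at least $e^{-\beta/n}$. Apply Jensen's inequality, then use the first bound in the numerator and the second in the denominator:
\begin{equation}\label{eq:chain}
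e^{\frac\beta2\int L\,\dd\pi_n^\beta}
\le\int e^{\beta L/2}\,\dd\pi_n^\beta
=\frac{\int e^{\beta(L/2-\hat L)}\,\dd\pi}{\int e^{-\beta\hat L}\,\dd\pi}
\le\frac{e^{\beta\varepsilon^2}}{e^{-\beta/n}\,e^{-3\beta(1/n+a^2+\varepsilon^2)}}
=e^{\beta R/2}.
\end{equation}
Hence $\int L\,\dd\pi_n^\beta\le R$. By Lemma~\ref{lem:var}, $\E[R]\le6a^2+16/n$, which gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:conc}}\label{app:conc}

By \eqref{eq:chain}, $\int e^{\beta(L-R)/2}\,\dd\pi_n^\beta\le1$, and Markov's inequality gives \eqref{eq:tail}. If $P_0$ belongs to the model, then $a=0$, and Markov's inequality together with \eqref{eq:main} yields
\[
\E\Big[\pi_n^\beta\big(L>M_n^2/n\big)\Big]
\le\frac{n}{M_n^2}\,\E\left[\int L\,\dd\pi_n^\beta\right]
\le\frac{16}{M_n^2}\longrightarrow0 .
\]
The posterior probability in \eqref{eq:conc} thus tends to zero in mean, hence in probability. \qed

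\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}

The function $\log(\dd\pi_n^\beta/\dd\pi)=-\beta\hat L-\log Z$ is bounded. So, for every probability $\rho$ on $\Theta$,
\[
\KL(\rho\|\pi_n^\beta)=\KL(\rho\|\pi)+\beta\int\hat L\,\dd\rho+\log Z .
\]
Insert this on both sides of $\KL(\tilde\pi_n^\beta\|\pi_n^\beta)\le\KL(\rho_n\|\pi_n^\beta)$, cancel $\log Z$, and drop the nonnegative term $\KL(\tilde\pi_n^\beta\|\pi)$. With \eqref{eq:ext} and the second inequality in \eqref{eq:tri}, we get
\[
\int\hat L\,\dd\tilde\pi_n^\beta
\le\int\hat L\,\dd\rho_n+\frac{\KL(\rho_n\|\pi)}{\beta}
\le3a^2+3\varepsilon^2+\frac4n .
\]
The first inequality in \eqref{eq:tri} now gives $\int L\,\dd\tilde\pi_n^\beta\le R$, and Lemma~\ref{lem:var} gives the bound in expectation. When $a=0$, Markov's inequality yields $\E[\tilde\pi_n^\beta(L>M_n^2/n)]\le16/M_n^2\to0$, as in Appendix~\ref{app:conc}. \qed

\end{document}
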